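# Topological Limits of Frequency Domain Principal Component Analysis for Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well filters of radius $L$ approximate Brillinger's optimal $q$-component compression of a stationary multivariate field on $\mathbb Z^n$. The covariances are assumed to decay exponentially and the spectral density to be positive definite. When the $q$-th eigengap is open at all frequencies, the best error with $r\ge q$ components is either exponentially small or of exact order $L^{-k}$, where $k$ is a topological invariant of the principal subspaces. For almost every spectral density, either the gap is open or the excess error with $q$ components has exact order $L^{-2}$. The order $L^{-2}$ already occurs for a real bivariate field on $\mathbb Z^3$ with nearest neighbor correlations. Under an open gap, a nonzero Chern number gives a polynomial lower bound for all local linear schemes of bounded gain with $q$ features per site. For real Gaussian fields, it also does so for nonlinear schemes of bounded gain and polynomially bounded curvature. Finally, for sparse Gaussian fields with an open gap, we give an estimator that uses $q+\lfloor n/2\rfloor$ components and filters of logarithmic radius.

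## 1 Introduction

Brain images, climate records and video are indexed by space as well as time. Given such a $d$-dimensional stationary field $\{\boldsymbol X_t\}_{t\in\mathbb Z^n}$, one wants to encode it into a few component fields and then reconstruct it. Brillinger (1969) shows that the optimal linear filters come from the leading eigenvectors of the spectral density matrix. These filters have infinite support, so every implementation truncates them. Lu et al. (n.d.) treat sparse high dimensional time series in this way. They compute eigenvectors along a chain of frequencies, interpolate them, and rely on the smoothness of the result to control the truncation. We ask whether an accurate truncation exists at all when there are several frequency variables.

Two lines of work bear on this question. In statistics, dynamic principal components underlie factor models (Forni et al., 2000) and functional time series methods (Hörmann et al., 2015). Kuenzer et al. (2021) and Barigozzi et al. (2025) extend them to lattice data. To our knowledge, the smallest error attainable with a given filter radius has not been determined for such data.

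In mathematical physics, the Fourier coefficients of a frame of eigenvectors are called Wannier functions. Chern classes obstruct their exponential decay (Thouless, 1984; Panati, 2007), and a few extra frame vectors remove the obstruction (Auckly and Kuchment, 2018). De Nittis and Gomi (2014) classify the real case in low dimensions. The closest quantitative result is due to Monaco et al. (2018). For $n=2,3$ they show that an obstructed orthonormal frame can have any Sobolev regularity below one, but not regularity one. Marcelli et al. (2023) study nonperiodic bases, Read (2017) studies exact spanning by compactly supported functions, and Yu and Gao (2026) study local preparation of two-dimensional topological states. The existence of a topological obstruction is therefore known. Compression asks for its cost when the filters may be approximate and nonorthogonal.

We make three contributions. First, we find the exact order of that cost. Under an open eigengap the result covers every lattice dimension, every number of components, and both real and complex filters. Without the gap it covers almost every spectral density, with $q$ components. Second, under an open gap and a nonzero Chern number, we prove lower bounds for schemes of bounded gain that need not be translation invariant. These include block and lapped transforms and, for real Gaussian fields, smooth autoencoders. Third, for sparse Gaussian fields with an open gap, we replace chaining by one random anchor shared by all frequencies. The estimator attains the worst-case optimal exponent in $L$ for complex fields, and it depends on $d$ only through $\log d$.

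### 1.1 Notation System

We write $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and use $|\cdot|$ for the maximum norm of lags and frequencies. The symbols $\mathbf A^\dagger$, $\|\mathbf A\|_2$, $\|\mathbf A\|_{\rm F}$ and $\|\mathbf A\|_{1,1}$ denote the adjoint and the spectral, Frobenius and entrywise $\ell_1$ norms. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are decreasing in $j$. The polar factor $\operatorname{pol}(\mathbf A)$ is obtained by replacing each nonzero singular value by one. Positive constants $c,C$ may change between lines and never depend on $L$.

### 1.2 Paper Organization

Section 2 defines the compression problem. Section 3 gives the optimal errors, Section 4 the estimator, and Section 5 examples. The proofs are in the Appendix.

## 2 Background

Let $\{\boldsymbol X_t\}_{t\in\mathbb Z^n}$ be mean zero and second-order stationary. Put
$$\mathbf R_t=\mathbb E[\boldsymbol X_t\boldsymbol X_0^\dagger],\qquad \mathbf S(\omega)=\sum_t\mathbf R_te^{-i2\pi t\cdot\omega}.$$
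Fix $q<d$. Let $\mathbf\Pi(\omega)$ project onto the leading $q$ eigenvectors of $\mathbf S(\omega)$, and let $g(\omega)=\lambda_q(\mathbf S(\omega))-\lambda_{q+1}(\mathbf S(\omega))$.

We treat two cases together. In the *real case* the field and the filters are real, and a matrix function is *admissible* if $\mathbf F(-\omega)=\overline{\mathbf F(\omega)}$. In the *complex case* the filters are complex linear and every function is admissible.

### 2.1 Optimal Compression and Local Filters

An encoder $\mathbf B(\omega)\in\mathbb C^{r\times d}$ and a decoder $\mathbf C(\omega)\in\mathbb C^{d\times r}$ produce a reconstruction $\widehat{\boldsymbol X}_t$ with transfer function $\mathbf G=\mathbf C\mathbf B$. Its error is $\int\operatorname{tr}[(\mathbf I-\mathbf G)\mathbf S(\mathbf I-\mathbf G)^\dagger]$. For $r=q$, the integrand is minimized by $\mathbf G=\mathbf\Pi$ (Brillinger, 1969). Call the resulting reconstruction $\boldsymbol X_t^*$. The *excess error* and the *distortion* are
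$$\mathcal E=\mathbb E\|\boldsymbol X_t-\widehat{\boldsymbol X}_t\|_2^2-\mathbb E\|\boldsymbol X_t-\boldsymbol X_t^*\|_2^2,\qquad \mathcal D=\mathbb E\|\widehat{\boldsymbol X}_t-\boldsymbol X_t^*\|_2^2 .$$
We use $\mathcal E$ only when $r=q$.

A filter has *radius* $L$ if its coefficients vanish for $|t|>L$. Let $\mathcal E(L)$ and $\mathcal D_r(L)$ be the infima over admissible pairs in which both filters have radius $L$. No orthogonality or norm bound is imposed.

## 3 Optimal Error of Local Compression

**Assumption 1.** There are $a_0,a_1,\mu>0$ such that $\|\mathbf R_t\|_2\le a_0e^{-a_1|t|}$ for all $t$ and $\mathbf S(\omega)\succeq\mu\mathbf I$ for all $\omega$.

**Assumption 2.** There is $\delta>0$ such that $g(\omega)\ge\delta$ for all $\omega$.

Lu et al. derive exponential decay from their mixing and tail conditions, and they also assume an eigengap. On the open set $\Omega=\{g>0\}$, the ranges of $\mathbf\Pi(\omega)$ form a vector bundle $\mathcal U$.

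### 3.1 Open Eigengap

Let $\Sigma_k$ be the set of frequencies with at least $n-k$ coordinates in $\{\pm1/4\}$. It is the $k$-skeleton of a cubical decomposition of $\mathbb T^n$.

**Definition 3.1.** Under Assumption 2, we say that $\mathcal U$ is *$r$-generated on $\Sigma_k$* if there is a continuous admissible $\mathbf\Psi:\Sigma_k\to\mathbb C^{d\times r}$ such that $\mathbf\Pi\mathbf\Psi$ has rank $q$ everywhere on $\Sigma_k$. Let $k_r$ be the least $k$ for which this fails, and put $k_r=\infty$ if it holds on $\Sigma_n=\mathbb T^n$.

**Theorem 3.2.** Suppose Assumptions 1 and 2 hold and $r\ge q$. If $k_r=\infty$, then $\mathcal D_r(L)\le Ce^{-cL}$. Otherwise, for all large $L$,
$$cL^{-k_r}\le\mathcal D_r(L)\le CL^{-k_r}.$$
For $r=q$ the same statements hold for $\mathcal E(L)$.

The next proposition records standard bundle theory in our notation. Here $c(\mathcal U)=1+c_1+c_2+\cdots$ is the total Chern class.

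**Proposition 3.3.** Suppose Assumptions 1 and 2 hold.

(a) We have $k_r\ge2(r-q+1)$, with equality if $c(\mathcal U)^{-1}$ is nonzero in degree $2(r-q+1)$. In particular, $k_r=\infty$ when $r\ge q+\lfloor n/2\rfloor$.

(b) If $c_1\ne0$, then $k_q=2$. If $c_1=0$, which always holds in the real case, then $k_q\ge4$, with equality when $c_2\ne0$.

**Remark 3.1.** When $k_r<\infty$, no absolutely summable filters with $r$ components reproduce $\boldsymbol X^*$, because their decoder would generate $\mathcal U$. Filters that fit inside a cube of $T$ sites have distortion at least $cT^{-k_r/n}$, even if $\mathbf S$ is known.

### 3.2 Closing Eigengap

Eigenvalue crossings have codimension three (von Neumann and Wigner, 1929), and a sphere around a generic crossing carries a nontrivial bundle (Simon, 1983). For $n\ge3$, Assumption 2 can therefore fail in a way that survives perturbation. Define
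$$\vartheta(\omega)=\min\Big\{1,\Big(\sum_{j=1}^n\sin^22\pi\omega_j\Big)^{1/2}\Big\}.$$

**Theorem 3.4.** Suppose Assumption 1 holds.

(i) If the pullback of $\mathcal U$ under some smooth map from a closed surface into $\Omega$ is nontrivial, then $\mathcal E(L)\ge cL^{-2}$ for all large $L$.

(ii) If $\int(\vartheta g)^{-2}<\infty$, then $\mathcal E(L)\le CL^{-2}$.

(iii) Let $\mathbf H$ range over the finite-dimensional space of admissible Hermitian trigonometric polynomials of radius one. For Lebesgue almost every $\mathbf H$ with $\mathbf S+\mathbf H\succ0$, either $\mathbf S+\mathbf H$ satisfies Assumption 2, or $n\ge3$ and its excess error satisfies $\mathcal E(L)\asymp L^{-2}$.

**Remark 3.2.** The loss in (i) is incurred where the gap is bounded away from zero. It does not come from the frequencies at which the eigenvectors are poorly separated.

### 3.3 Nonstationary and Nonlinear Schemes

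**Definition 3.5.** A *local scheme* of radius $L$ has features $\zeta_a$ placed at sites $z_a$, with finitely many at each site. Each $\zeta_a$ is a function of $\{\boldsymbol X_y:|y-z_a|\le L\}$. Each $\widehat{\boldsymbol X}_x$ is a function of $\{\zeta_a:|z_a-x|\le L\}$. The scheme has *gain* $\kappa$ if the Jacobians of both maps have norm at most $\kappa$ on $\ell^2$ at every input. With $\Lambda_N=\{x:|x|\le N\}$, its *rate* and *distortion* are
$$\limsup_N\frac{\#\{a:z_a\in\Lambda_N\}}{|\Lambda_N|},\qquad \mathcal D=\limsup_N\frac1{|\Lambda_N|}\sum_{x\in\Lambda_N}\mathbb E\|\widehat{\boldsymbol X}_x-\boldsymbol X_x^*\|_2^2 .$$
A twice continuously differentiable scheme has *curvature* $H$ if $\mathbb E\|\nabla^2\widehat{\boldsymbol X}_x\|_{\rm F}^2\le H^2$ for all $x$. The squared norm sums the squares of all second derivatives in the input field.

**Theorem 3.6.** Suppose Assumptions 1 and 2 hold and the Chern character of $\mathcal U$ is nonzero in degree $2j$, where $j\ge1$. For each $\kappa\ge1$ there is $c>0$ such that, for all large $L$, every local scheme of radius $L$, gain $\kappa$ and rate at most $q+cL^{-2j}$ satisfies the following.

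(i) If the scheme is linear, then $\mathcal D\ge cL^{-2j}$.

(ii) If the field is real Gaussian and the scheme has curvature $H$, then $\mathcal D\ge c\min\{L^{-2j},H^{-2}L^{-4j}\}$.

**Remark 3.3.** Suppose $c_1\ne0$, or $c_1=0$ and $c_2\neq0$. Then the filters constructed for Theorem 3.2 have bounded gain and attain the order in (i), with $j=1$ or $j=2$ respectively. Any fixed rate above $q$ restores exponential accuracy. To see this, group the sites into cubes of side $\ell$ and apply Proposition 3.3(a) to the grouped projector, which gives rate $q+\lfloor n/2\rfloor\ell^{-n}$. We do not know whether the curvature can be removed from (ii).

## 4 Anchored Component Analysis

We now observe the field on a cube of $T$ sites.

### 4.1 Algorithm and Interpolation

Let $\widehat{\mathbf R}_t$ be the average of $\boldsymbol X_{x+t}\boldsymbol X_x^\dagger$ over all pairs in the cube. With $M=\lceil a_1^{-1}\log T\rceil$, set $\widehat{\mathbf S}(\omega)=\sum_{|t|\le M}\widehat{\mathbf R}_te^{-i2\pi t\cdot\omega}$.

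Fix a smooth even $w:\mathbb R^n\to[0,1]$ that equals one on $[-1/2,1/2]^n$ and is supported in $(-1,1)^n$. Let $\Gamma_L$ be the grid of mesh $1/(2L)$ in $\mathbb T^n$. Define
$$Q_L\mathbf U(\omega)=\sum_tw(t/L)e^{-i2\pi t\cdot\omega}\,\frac1{(2L)^n}\sum_{\nu\in\Gamma_L}\mathbf U(\nu)e^{i2\pi t\cdot\nu}.$$
Draw $\mathbf\Phi_0,\dots,\mathbf\Phi_n\in\mathbb R^{d\times r}$ with independent standard normal entries, independently of the data. The *anchor* is the admissible function
$$\mathbf\Phi(\omega)=\mathbf\Phi_0+i\sum_{j=1}^n\sin(2\pi\omega_j)\mathbf\Phi_j .$$

**Algorithm 1.**

1. For each $\nu\in\Gamma_L$, maximize $\operatorname{tr}(\widehat{\mathbf S}(\nu)\mathbf F)-\rho\|\mathbf F\|_{1,1}$ over $0\preceq\mathbf F\preceq\mathbf I$ with $\operatorname{tr}\mathbf F=q$. Let $\widehat{\mathbf\Pi}(\nu)$ project onto the leading $q$ eigenvectors of a maximizer.
2. Set $\widehat{\mathbf U}(\nu)=\operatorname{pol}(\widehat{\mathbf\Pi}(\nu)\mathbf\Phi(\nu))$.
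3. Output $\mathbf C=Q_L\widehat{\mathbf U}$ and $\mathbf B=\mathbf C^\dagger$. In the real case, keep the real parts of the coefficients.

Step 1 is the Fantope estimator of Vu et al. (2013). Step 2 randomizes the trial function projection used for Wannier functions (Marzari and Vanderbilt, 1997).

### 4.2 Theoretical Results

**Assumption 3.** The field is Gaussian, and each $\mathbf\Pi(\omega)$ has at most $s$ nonzero rows.

**Theorem 4.1.** Suppose Assumptions 1–3 hold, $L\le T\le d$, and
$$\varepsilon:=s\sqrt{(\log T)^n\log d/T}\le1/2 .$$
Take $\rho=C_0\varepsilon/s$ for a sufficiently large $C_0=C_0(n,a_0,a_1)$. For each $\eta>0$ and $T\ge T_0$, with probability at least $1-\eta$ the output filters have population distortion
$$\mathcal D\le C\{L^{-2(r-q+1)}+\varepsilon^2\log^2(1/\varepsilon)\}.$$
If $r\ge q+\lfloor n/2\rfloor$, the bound improves to $\mathcal D\le C(e^{-cL}+\varepsilon^2)$. The constants $c,C,T_0$ depend only on $\eta,n,q,r,a_0,a_1,\delta,C_0$. For $r=q$ the bounds also hold for $\mathcal E$.

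With $\lfloor n/2\rfloor$ extra components, a radius $L=O(\log T)$ and $O(\log^nT)$ convex programs therefore suffice. We do not claim that the factor $s^2$ or the logarithms are optimal.

## 5 Examples

### 5.1 Complex Fields

Every complex vector bundle on $\mathbb T^n$ is the range of an analytic projector. Indeed, one can approximate a continuous projector by a trigonometric polynomial and take its spectral projector. The density $\mathbf S=\mathbf I+\mathbf\Pi$ then satisfies Assumptions 1 and 2.

Take a line bundle with first Chern class $u=\sum_{j\le n/2}d\omega_{2j-1}\wedge d\omega_{2j}$, and add a trivial bundle of rank $q-1$. Then $c(\mathcal U)^{-1}=\sum_j(-u)^j$. Hence $\mathcal D_r(L)\asymp L^{-2(r-q+1)}$ for every $q\le r<q+\lfloor n/2\rfloor$. This shows that, for complex fields, neither the exponent nor the number of extra components in Theorem 4.1 can be improved.

### 5.2 Real Fields

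**Two space coordinates and time.** Let $q=1$ and
$$\mathbf S(\omega)=\begin{pmatrix}2+\cos2\pi\omega_2&\cos2\pi\omega_1-i\sin2\pi\omega_3\\ \cos2\pi\omega_1+i\sin2\pi\omega_3&2-\cos2\pi\omega_2\end{pmatrix}.$$
This real field has only nearest neighbor correlations. Its eigenvalues are $2\pm\|h\|_2$, where $h=(\cos2\pi\omega_1,\sin2\pi\omega_3,\cos2\pi\omega_2)$.

The map $h$ has eight zeros. All are nondegenerate and none lies in $\{\vartheta=0\}$, so $\int(\vartheta g)^{-2}<\infty$. On a small sphere around a zero, $\mathcal U$ is the pullback of the Hopf bundle by $h/\|h\|_2$, which has degree $\pm1$. Theorem 3.4 gives $\mathcal E(L)\asymp L^{-2}$.

**Three space coordinates and time.** Take the circularly symmetric Gaussian field of Section 5.1 with $n=4$ and one component, and stack its real and imaginary parts. The new spectral density is unitarily equivalent to $\frac12\operatorname{diag}(\mathbf S(\omega),\overline{\mathbf S(-\omega)})$. For $q=2$ its gap is open, $c(\mathcal U)=1-u^2$, and the Chern character is $2+u^2$.

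Two or three components give distortion of exact order $L^{-4}$, while four give exponentially small distortion. By Theorem 3.6, a local autoencoder with two features per site and bounded gain and curvature has distortion at least $cL^{-8}$.

## A Auxiliary Lemmas

We use the curvature inequality of Vu et al. (2013), which is Lemma D.2 of Lu et al. in the complex case. If $\mathbf H$ is Hermitian with leading rank-$q$ projector $\mathbf P$ and $q$-th gap $\gamma$, then
$$\operatorname{tr}[\mathbf H(\mathbf P-\mathbf F)]\ge\tfrac\gamma2\|\mathbf P-\mathbf F\|_{\rm F}^2\qquad(0\preceq\mathbf F\preceq\mathbf I,\ \operatorname{tr}\mathbf F=q).\tag{A.1}$$
Write $\bar\lambda=\sup_\omega\|\mathbf S(\omega)\|_2$. Assumption 1 gives $\mathcal D\asymp\int\|\mathbf G-\mathbf\Pi\|_{\rm F}^2$.

**Lemma A.1.** If $\operatorname{rank}\mathbf G\le q$, the integrand $e$ of $\mathcal E$ satisfies
$$c\min\{g,\mu\}\|\mathbf G-\mathbf\Pi\|_{\rm F}^2\le e\le C\bar\lambda\|\mathbf G-\mathbf\Pi\|_{\rm F}^2,\qquad\|\mathbf G\|_{\rm F}^2\le2q+2e/\mu,$$
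where $c,C$ depend only on $q$.

*Proof.* Choose a rank-$q$ orthogonal projector $\mathbf P$ with $\mathbf P\mathbf G=\mathbf G$. Then
$$e=\operatorname{tr}[\mathbf S(\mathbf\Pi-\mathbf P)]+\operatorname{tr}[(\mathbf P-\mathbf G)\mathbf S(\mathbf P-\mathbf G)^\dagger]\ge\tfrac g2\|\mathbf\Pi-\mathbf P\|_{\rm F}^2+\mu\|\mathbf P-\mathbf G\|_{\rm F}^2 .$$
This gives the first and last inequalities.

Put $\mathbf E=\mathbf G-\mathbf\Pi$ and write $\mathbf G$ in blocks along the range and kernel of $\mathbf\Pi$. Then $e=\operatorname{tr}(\mathbf E\mathbf S\mathbf E^\dagger)-2\operatorname{Re}\operatorname{tr}(\mathbf G_{22}\mathbf S)$. If $\|\mathbf E\|_2\le1/2$, the rank condition forces $\mathbf G_{22}=\mathbf G_{21}\mathbf G_{11}^{-1}\mathbf G_{12}$, which has nuclear norm at most $2\|\mathbf E\|_{\rm F}^2$. Otherwise its nuclear norm is at most $\sqrt q\|\mathbf E\|_{\rm F}\le2\sqrt q\|\mathbf E\|_{\rm F}^2$. ∎

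**Lemma A.2.** Let $\mathbf H$ be holomorphic with $\|\mathbf H\|_2\le K$ on the polydisc of radius $b$ about a real point $\omega$, and Hermitian at real points. Suppose its $q$-th gap at $\omega$ is at least $\gamma>0$. Then its leading projector extends holomorphically to radius $cb\gamma/K$, with Frobenius norm at most $2q^{3/2}$. Here $c$ depends only on $n$.

*Proof.* On the smaller polydisc, Cauchy's estimate gives $\|\mathbf H-\mathbf H(\omega)\|_2\le\gamma/4$. Take the boundary of the union of the discs of radius $\gamma/2$ about the leading $q$ eigenvalues. Its length is at most $\pi q\gamma$, and the resolvent on it has norm at most $4/\gamma$. The Riesz projector therefore has rank $q$ and norm at most $2q$. ∎

The lemma also applies to polar factors. Let $\mathbf A$ have rank $q$ and put $\mathbf U=\operatorname{pol}(\mathbf A)$. Then
$$\begin{pmatrix}0&\mathbf A\\\mathbf A^\dagger&0\end{pmatrix}\text{ has leading projector }\frac12\begin{pmatrix}\mathbf U\mathbf U^\dagger&\mathbf U\\\mathbf U^\dagger&\mathbf U^\dagger\mathbf U\end{pmatrix}\text{ and gap at least }\sigma_q(\mathbf A).\tag{A.2}$$
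At a complex argument $\zeta$, the adjoint is continued as $\mathbf A(\bar\zeta)^\dagger$.

**Lemma A.3.** Suppose $\|\mathbf U\|_{\rm F}\le K$ on $\mathbb T^n$.

(a) We have $\|Q_L\mathbf U\|_{\rm F}\le CK$ and $\int\|Q_L\mathbf U\|_{\rm F}^2\le(2L)^{-n}\sum_{\nu\in\Gamma_L}\|\mathbf U(\nu)\|_{\rm F}^2$.

(b) Suppose that, within distance $b$ of $\omega$, the derivatives of each order $m\le p$ are bounded by $Kb^{-m}$. Then $\|Q_L\mathbf U(\omega)-\mathbf U(\omega)\|_{\rm F}\le C_pK\min\{1,(Lb)^{-p}\}$.

(c) If $\mathbf U$ has a bounded holomorphic extension to a strip about $\mathbb T^n$, then $\|Q_L\mathbf U-\mathbf U\|_{\rm F}\le Ce^{-cL}$.

*Proof.* Poisson summation gives
$$Q_L\mathbf U(\omega)=\sum_{\nu\in(2L)^{-1}\mathbb Z^n}v_\nu\mathbf U(\nu),\qquad v_\nu=2^{-n}\widehat w(L(\omega-\nu)).$$
Since $\widehat w$ is a Schwartz function, $\sum_\nu|v_\nu||\omega-\nu|^p\le C_pL^{-p}$ for all $p\ge0$. This and the discrete Parseval identity give (a).

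Apart from $w(0)=1$, the function $w$ and all its derivatives vanish on $2\mathbb Z^n$. By Poisson summation the weights therefore reproduce polynomials. The Taylor remainder of order $p$ at $\omega$ is at most $CK(|\omega-\nu|/b)^p$. This also holds for $|\omega-\nu|>b$, because $\mathbf U$ is bounded. Summing proves (b).

Finally, $Q_L$ fixes trigonometric polynomials of radius $L/2$. Together with (a) and the exponential decay of the Fourier coefficients, this gives (c). ∎

**Lemma A.4.** Let $\chi$ be smooth, supported in $\Omega$, and equal to one near a compact set $\mathcal K$. Let $\mathbf B,\mathbf C$ have radius $L$, with $\int\|\mathbf G\|_{\rm F}^2\le K$. Suppose $\operatorname{rank}\mathbf\Pi\mathbf C<q$ at $m$ points of $\mathcal K$ that are $1/L$-separated. Then
$$\int\chi^2\|\mathbf G-\mathbf\Pi\|_{\rm F}^2\ge cmL^{-n}$$
for $L\ge L_0$, where $c$ and $L_0$ do not depend on the filters.

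*Proof.* At each of these points $\omega_l$, some unit vector $v$ in the range of $\mathbf\Pi$ satisfies $v^\dagger\mathbf C=0$. Hence $\|\mathbf G-\mathbf\Pi\|_2\ge1$ there.

The kernel $W(x)=\sum_tw(t/4L)e^{i2\pi t\cdot x}$ has integral one and satisfies $|W(x)|\le C_pL^n(1+L|x|)^{-p}$. It reproduces $\mathbf G$. With $\mathbf F=\chi(\mathbf G-\mathbf\Pi)$,
$$\mathbf G=W*\mathbf F+W*(\chi\mathbf\Pi)+W*((1-\chi)\mathbf G).$$
As $L\to\infty$, the last two terms tend to $\mathbf\Pi$ and zero, uniformly on $\mathcal K$ and in the filters. Thus $\|W*\mathbf F(\omega_l)\|_{\rm F}\ge1/2$. Separation gives $\sum_l|W(\omega_l-x)|\le CL^n$. By Cauchy–Schwarz,
$$m/4\le\sum_l\|W*\mathbf F(\omega_l)\|_{\rm F}^2\le CL^n\int\|\mathbf F\|_{\rm F}^2 .\qquad∎$$

**Lemma A.5.** Let $\mathbf P$ be a fixed rank-$q$ projector and put $\sigma=\sigma_q(\mathbf P\mathbf\Phi(\omega))$. If $\vartheta(\omega)>0$, then $\mathbb P(\sigma\le x)\le C(x/\vartheta(\omega))^{2(r-q+1)}$. If $\vartheta(\omega)=0$, then $\mathbb P(\sigma\le x)\le Cx$. The constant depends only on $q,r$.

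*Proof.* Let $\mathbf V$ be an orthonormal basis of the range of $\mathbf P$. In distribution, $\mathbf\Phi(\omega)=\vartheta\mathbf Z+\mathbf Z'$, where $\mathbf Z$ has independent standard normal real and imaginary parts and is independent of $\mathbf Z'$.

If $\sigma\le x$, some row of $\mathbf V^\dagger\mathbf\Phi$ is within $\sqrt q\,x$ of the span of the others. That span has complex codimension at least $r-q+1$. Condition on $\mathbf Z'$ and the other rows, and bound the Gaussian density. This proves the first claim.

If $\vartheta=0$, apply the same argument to the first $q$ columns, which are independent. The distance is then at least $|v^\dagger\phi|$, where $\phi$ is a real standard Gaussian vector and $v$ is an independent unit vector. The real or the imaginary part of $v^\dagger\phi$ has conditional variance at least $1/2$. ∎

## B Proofs of Main Results

### B.1 Proof of Theorem 3.2

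The use of skeleta and their duals is adapted from the theory of Sobolev maps (Hang and Lin, 2003).

Choose $\ell$ so that $\|\mathbf\Pi(\omega)-\mathbf\Pi(\omega')\|_2<1$ whenever $|\omega-\omega'|\le1/\ell$. For $|\Delta|\le1$, define
$$\mathbf T(\omega,\Delta)=\mathbf\Pi(\omega)\mathbf\Pi(\omega+\Delta/\ell)\cdots\mathbf\Pi(\omega+\Delta).$$
This function is smooth and maps the fibre at $\omega+\Delta$ bijectively onto the fibre at $\omega$. In the real case, $\mathbf T(-\omega,-\Delta)=\overline{\mathbf T(\omega,\Delta)}$. Write $k=k_r$.

**Lower bound.** We may assume $\mathcal D\le1$, so that $\int\|\mathbf G\|_{\rm F}^2\le C$. Let $Z=\{\omega:\operatorname{rank}\mathbf\Pi\mathbf C<q\}$. For $\tau\in[1/8,3/8]^n$, put $\Delta_j(\omega)=(\tau_j-1/4)\sin2\pi\omega_j$.

The function $\mathbf T(\omega,\Delta(\omega))\mathbf C(\omega+\Delta(\omega))$ is continuous and admissible. By the definition of $k$, it loses rank somewhere on $\Sigma_k$. Therefore $Z$ contains a point whose $j$-th coordinate equals $\pm\tau_j$ for at least $n-k$ indices $j$.

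Take a maximal $1/L$-separated subset of $Z$, of size $m$. The balls of radius $1/L$ about its points cover $Z$. So the set of $\tau$ with the property above has measure at most $CmL^{-(n-k)}$. Every $\tau$ has the property, and hence $m\ge cL^{n-k}$. Lemma A.4 with $\chi=1$ gives $\mathcal D\ge cL^{-k}$.

**Upper bound for finite $k$.** Generation on the finite set $\Sigma_0$ is automatic, so $k\ge1$. Take a generator on $\Sigma_{k-1}$. By continuous extension, symmetrization and uniform approximation, we may assume that it is an admissible trigonometric polynomial $\mathbf\Psi$.

Put $y_j=\sin2\pi\omega_j$, and let $b(\omega)$ be the $k$-th smallest of the $|y_j|$. The set $\{b\le x\}$ has measure at most $Cx^k$. On $\{b>0\}$ define
$$p_I=\sum_{j\in I}y_j^2,\qquad h=\Big(k\sum_{|I|=k}p_I^{-1}\Big)^{-1/2}.$$
Then $cb\le h\le b$. Let $\psi:\mathbb R\to[0,1]$ be smooth and even, zero on $[-1/2,1/2]$, and one outside $(-1,1)$. For $\omega_j\in(-1/2,1/2]$, set
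$$\Delta_j(\omega)=\psi(y_j/h)\{\operatorname{sign}(y_j)/4-\omega_j\}.$$
Each $\Delta_j$ vanishes near $y_j=0$, so $\Delta$ is smooth and odd on $\{b>0\}$. At most $k-1$ indices have $|y_j|<h$. Hence $\omega+\Delta(\omega)\in\Sigma_{k-1}$.

Since $p_I\ge b^2$, the derivatives of $p_I$ of order $m$ are at most $Cp_Ib^{-m}$. Those of $1/h$ are therefore at most $Cb^{-m-1}$. The derivatives of $\psi$ contribute only where $|y_j|\le h$, so the derivatives of $\Delta$ of order $m$ are at most $Cb^{-m}$.

Define
$$\mathbf U(\omega)=\operatorname{pol}\{\mathbf T(\omega,\Delta(\omega))\mathbf\Psi(\omega+\Delta(\omega))\},$$
and put $\mathbf U=0$ on $\{b=0\}$. This function is admissible, and $\mathbf U\mathbf U^\dagger=\mathbf\Pi$ on $\{b>0\}$. As a function of the pair $(\omega,\Delta)$, the polar factor is smooth near the compact set where $|\Delta|\le1/2$ and $\omega+\Delta\in\Sigma_{k-1}$. By the chain rule, Lemma A.3(b) applies at radius $cb(\omega)$.

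Take $\mathbf C=Q_L\mathbf U$, $\mathbf B=\mathbf C^\dagger$ and $2p>k$. These filters are admissible and uniformly bounded. Thus
$$\mathcal D\le C\int\|\mathbf C-\mathbf U\|_{\rm F}^2\le C\int\min\{1,(Lb)^{-2p}\}\le CL^{-k}.$$

**The case $k=\infty$.** Now $\mathbf\Psi$ generates everywhere. By Lemma A.2 and (A.2), $\mathbf U=\operatorname{pol}(\mathbf\Pi\mathbf\Psi)$ is holomorphic in a strip, so Lemma A.3(c) applies.

Lemma A.1 transfers all these bounds to $\mathcal E(L)$. ∎

### B.2 Proof of Proposition 3.3

(a) Put $k=2(r-q+1)$. Inequality (C.1) below uses only Assumptions 1 and 2, and it gives $\mathcal D_r(L)\le CL^{-k}$. Theorem 3.2 then yields $k_r\ge k$.

If $\mathcal U$ is $r$-generated on $\Sigma_k$, the kernel of $\mathbf\Pi\mathbf\Psi$ is a bundle of rank $r-q$ with total Chern class $c(\mathcal U)^{-1}$. The degree $k$ part of this class therefore vanishes on $\Sigma_k$. Restriction to the $k$-skeleton is injective in degree $k$, so it vanishes on $\mathbb T^n$.

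(b) The first claim follows from (a). In the real case, negation acts trivially on $H^2(\mathbb T^n)$ while conjugation reverses $c_1$. Hence $c_1=0$.

Suppose $c_1=0$. Then $\det\mathcal U$ has a continuous unit section $v$. In the real case, $\overline{v(-\omega)}=f(\omega)v(\omega)$ for an even circle-valued function $f$. An even function has zero winding numbers, so $f=e^{i\theta}$ with $\theta$ even. Replacing $v$ by $e^{i\theta/2}v$ makes it admissible.

The orthonormal frames with exterior product $v$ form a bundle with the 2-connected fibre $SU(q)$. A section therefore extends over cells of dimension at most three. In the real case we extend over one cell of each pair exchanged by negation, and reflect. For $n\ge4$, all cells of $\Sigma_3$ are paired. For $n\le3$, use the decomposition with vertices $\{0,1/2\}^n$ and choose real frames at the vertices. All other cells are then paired. Thus $k_q\ge4$.

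If $c_2\ne0$, its restriction to $\Sigma_4$ is nonzero, so $k_q=4$. ∎

### B.3 Proof of Theorem 3.4

(i) Let $f$ be the given map. Choose $\tau_0$ so that the closed $\tau_0$-neighborhood $\mathcal K$ of its image lies in $\Omega$. For $|\tau|\le\tau_0$, the map $f+\tau$ is homotopic to $f$ in $\Omega$. The $q$ columns of $\mathbf\Pi\mathbf C$ cannot trivialize its pullback bundle. So the image of $f+\tau$ meets $Z=\{\omega\in\mathcal K:\operatorname{rank}\mathbf\Pi\mathbf C<q\}$.

The image of $f$ is covered by $CL^2$ balls of radius $1/L$. Suppose a maximal $1/L$-separated subset of $Z$ has $m$ points. Then the ball $\{|\tau|\le\tau_0\}$ is covered by $CmL^2$ balls of radius $2/L$, so $m\ge cL^{n-2}$.

We may assume $\mathcal E\le1$, and then Lemma A.1 bounds $\int\|\mathbf G\|_{\rm F}^2$. Apply Lemma A.4. Since $g$ is bounded below on the support of $\chi$, Lemma A.1 gives $\mathcal E\ge cL^{-2}$.

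(ii) Take $r=q$ and $\sigma=\sigma_q(\mathbf\Pi\mathbf\Phi)$. Put $\mathbf U=\operatorname{pol}(\mathbf\Pi\mathbf\Phi)$ where $g\sigma>0$, and $\mathbf U=0$ elsewhere. With probability at least $3/4$, all $\|\mathbf\Phi_j\|_2$ are below a fixed constant. On this event, two applications of Lemma A.2 show that $\mathbf U$ is bounded and holomorphic to radius $cg\sigma$ about each point. By Cauchy's estimates and Lemmas A.1 and A.3, the filters $\mathbf C=Q_L\mathbf U$ and $\mathbf B=\mathbf C^\dagger$ satisfy
$$\mathcal E\le C\int\min\{1,(Lg\sigma)^{-4}\}.$$
By Lemma A.5, the expectation of this integral is at most $CL^{-2}\int(\vartheta g)^{-2}$. Markov's inequality provides a suitable anchor for each $L$.

(iii) When $\vartheta(\omega)>0$, the evaluation $\mathbf H\mapsto\mathbf H(\omega)$ is onto the Hermitian matrices. In the real case, the constant term supplies the symmetric part and a sine term supplies the imaginary part. At each of the $2^n$ points with $\vartheta=0$, varying the constant term shows that the gap is positive for almost every $\mathbf H$.

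*Integrability.* The inverse squared gap is locally integrable on the Hermitian matrices, because the Jacobian of diagonalization is $\prod_{j<l}(\lambda_j-\lambda_l)^2$. By Fubini's theorem, for almost every $\mathbf H$ the function $g^{-2}$ is integrable on compact subsets of $\{\vartheta>0\}$. For $n\ge3$, $\vartheta^{-2}$ is integrable, so (ii) applies.

*Crossings.* For $a\le q<b$, consider the Hermitian matrices with
$$\lambda_{a-1}>\lambda_a=\dots=\lambda_b>\lambda_{b+1},$$
omitting inequalities with an index out of range. Near such a matrix, choose a smooth orthonormal frame $\mathbf W(\mathbf M)$ for this eigenvalue cluster. Let $\mathcal A(\mathbf M)$ be the traceless part of $\mathbf W^\dagger\mathbf M\mathbf W$. At the given matrix, its derivative sends $\dot{\mathbf M}$ to the traceless part of $\mathbf W^\dagger\dot{\mathbf M}\mathbf W$. So $\mathcal A$ is a submersion, and the set is a manifold of codimension $(b-a+1)^2-1\ge3$.

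By parametric transversality, almost every $\mathbf S+\mathbf H$ is transverse on $\{\vartheta>0\}$ to these finitely many manifolds. Suppose its gap closes at $\omega_0$. Then $\mathcal A\circ(\mathbf S+\mathbf H)$ is a submersion at $\omega_0$. Thus $n\ge3$, and this map has a smooth local right inverse. Compose that inverse with a small multiple of the traceless part of
$$\operatorname{diag}\left(2\mathbf I_{q-a},\begin{pmatrix}x_3&x_1-ix_2\\x_1+ix_2&-x_3\end{pmatrix},-2\mathbf I_{b-q-1}\right),\qquad x\in\mathbb S^2 .$$
We obtain a sphere in $\Omega$ on which $\mathcal U$ is the sum of the Hopf bundle and a trivial bundle. Its first Chern class is nonzero, so (i) applies. ∎

### B.4 Proof of Theorem 3.6

We multiply the kernels by slowly varying phases. This raises the dimension per site of the principal subspace but leaves the number of features unchanged.

Relabel the coordinates so that the Chern character has nonzero integral over the torus of the first $2j$ coordinates. For $\varphi\in\mathbb R^j$ and an operator $\mathbf K$ on $\ell^2(\mathbb Z^n;\mathbb C^d)$, put
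$$\beta(x,y)=\tfrac12\sum_{l=1}^j\varphi_l(x_{2l-1}y_{2l}-x_{2l}y_{2l-1}),\qquad\mathbf K^\varphi(x,y)=e^{i\beta(x,y)}\mathbf K(x,y).$$
We regard $\mathbf\Pi$ as a convolution operator and use the following known result.

**Generalized Středa formula** (Elliott, 1984; Prodan and Schulz-Baldes, 2016, Chapter 5). *Let $\mathbf\Pi$ be a smooth rank-$q$ projector function. For small $\varphi$, the spectrum of $\mathbf\Pi^\varphi$ lies within $1/4$ of $\{0,1\}$. The spectral projector $\mathbf P$ for the part near one satisfies*
$$\operatorname{tr}\mathbf P(x,x)=q+\sum_{\emptyset\ne A\subseteq\{1,\dots,j\}}m_A\prod_{l\in A}\frac{\varphi_l}{2\pi}.$$
*Up to a sign fixed by orientation, $m_A$ is the integral of the Chern character over the coordinate torus indexed by $\{2l-1,2l:l\in A\}$.*

Let $\varphi_0=c_0/(\kappa L)^2$, with $c_0$ small. Average the formula over the vectors $\varphi\in\{\pm\varphi_0\}^j$ for which the top term is positive. All other nonconstant terms average to zero. For large $L$ we can therefore choose $\varphi$ so that
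$$\operatorname{tr}\mathbf P(x,x)\ge q+c'L^{-2j}.\tag{B.1}$$

**Approximate factorization.** Let $\mathbf B,\mathbf C$ be operators of radius $L$ and norm at most $\kappa$ into and out of the feature space, and let $\mathbf G=\mathbf C\mathbf B$. For a monomial $p$ of degree $m$, define
$$\mathbf C_p(x,a)=p\Big(\frac{x-z_a}L\Big)e^{i\beta(x,z_a)}\mathbf C(x,a),\qquad\mathbf B_p(a,y)=p\Big(\frac{y-z_a}L\Big)e^{i\beta(z_a,y)}\mathbf B(a,y).$$
For every $z$ we have the identity
$$\beta(x,y)=\beta(x,z)+\beta(z,y)+\beta(x-z,y-z).\tag{B.2}$$

We claim that $\|\mathbf C_p\|_2$ and $\|\mathbf B_p\|_2$ are at most $C4^m\kappa$. Partition the lattice into cubes of side $L$. The norm is at most $3^n$ times the largest norm of a block joining two equal or adjacent cubes. In such a block write $x=z+Lu$ and $z_a=z+Lv$, with $z$ fixed and $|u|,|v|\le2$. By (B.2), the multiplier is $p(u-v)e^{iL^2\beta(u,v)}$ up to diagonal unitaries. Expand it in monomials in $u$ and $v$. Each monomial acts by diagonal multiplication on the two sides, and the resulting bounds sum to at most $4^me^{4j\varphi_0L^2}$. This proves the claim.

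Now apply (B.2) with $z=z_a$ to each term of $\mathbf G^\varphi$, and expand the exponential of the last summand. The constant term is $\mathbf C_1\mathbf B_1$. For small $c_0$,
$$\|\mathbf G^\varphi-\mathbf C_1\mathbf B_1\|_2\le C\kappa^2(e^{16j\varphi_0L^2}-1)\le1/4 .$$
Consequently,
$$\mathbf P=\mathbf C_1\mathbf B_1+(\mathbf\Pi-\mathbf G)^\varphi+\mathbf E,\qquad\|\mathbf E\|_2\le1/2.\tag{B.3}$$

**Counting dimensions.** Translation conjugates $\mathbf\Pi^\varphi$ by a diagonal unitary. Hence $\|\mathbf P(x,y)\|_{\rm F}$ depends only on $x-y$, and it is square summable. The compression $\mathbf P_N$ of $\mathbf P$ to $\Lambda_N$ therefore satisfies $\operatorname{tr}(\mathbf P_N-\mathbf P_N^2)=o(|\Lambda_N|)$. By (B.1), at least $(q+c'L^{-2j}-o(1))|\Lambda_N|$ of its eigenvalues exceed $3/4$.

The compression of $\mathbf C_1\mathbf B_1$ has rank at most $\#\{a:z_a\in\Lambda_{N+L}\}$. Put $J_x=\sum_y\|(\mathbf\Pi-\mathbf G)(x,y)\|_{\rm F}^2$. The compression of $(\mathbf\Pi-\mathbf G)^\varphi$ has at most $16\sum_{x\in\Lambda_N}J_x$ singular values above $1/4$. Weyl's inequality applied to (B.3) gives
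$$\#\{a:z_a\in\Lambda_{N+L}\}+16\sum_{x\in\Lambda_N}J_x\ge(q+c'L^{-2j}-o(1))|\Lambda_N|.\tag{B.4}$$
The $o(1)$ term does not depend on $\mathbf B$ or $\mathbf C$.

**Conclusion.** Apply (B.4) to the Jacobians of the scheme and take expectations. If the rate is at most $q+c'L^{-2j}/2$, then
$$\liminf_N|\Lambda_N|^{-1}\sum_{x\in\Lambda_N}\mathbb EJ_x\ge c'L^{-2j}/32 .$$
Let $D_x=\mathbb E\|\widehat{\boldsymbol X}_x-\boldsymbol X_x^*\|_2^2$. For a linear scheme, $D_x\ge\mu J_x$. This proves (i).

For (ii), write $\boldsymbol X=\mathbf S^{1/2}\xi$ with real Gaussian white noise $\xi$. Expand $f=\widehat{\boldsymbol X}_x-\boldsymbol X_x^*$ in Hermite components $f_m$. Then
$$\mathbb E\|\nabla_\xi f\|_{\rm F}^2=\sum_mm\,\mathbb E\|f_m\|_2^2,\qquad\mathbb E\|\nabla_\xi^2f\|_{\rm F}^2=\sum_mm(m-1)\mathbb E\|f_m\|_2^2\le\bar\lambda^2H^2 .$$
Since $m\le1+\sqrt{m(m-1)}$, Cauchy–Schwarz gives
$$\mu\,\mathbb EJ_x\le\mathbb E\|\nabla_\xi f\|_{\rm F}^2\le D_x+\bar\lambda H\sqrt{D_x}.$$
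Averaging over $x$ yields $cL^{-2j}\le\mathcal D+\bar\lambda H\sqrt{\mathcal D}$, which proves (ii). ∎

## C Proof of Theorem 4.1

We discard finitely many events, each of probability at most $\eta/10$. The constants do not depend on $d$ or $s$. Put $k=2(r-q+1)$, $\sigma=\sigma_q(\mathbf\Pi\mathbf\Phi)$ and $\mathbf U=\operatorname{pol}(\mathbf\Pi\mathbf\Phi)$.

**Approximation error.** By Lemma A.2, the Fourier coefficients of $\mathbf\Pi$ satisfy $\|\mathbf\Pi_t\|_{\rm F}\le Ce^{-c|t|}$. Also $\mathbb E\|\mathbf\Pi_t\mathbf\Phi_j\|_{\rm F}^2=r\|\mathbf\Pi_t\|_{\rm F}^2$. By Markov's inequality we may assume that $\mathbf\Pi\mathbf\Phi$ is bounded by $C$ on a fixed strip. Then $\sigma$ is $C$-Lipschitz. By (A.2), $\mathbf U$ is bounded and holomorphic to radius $c\sigma(\omega)$ about $\omega$.

Apply Lemma A.5 at the $2^n$ points where $\vartheta=0$. With the Lipschitz bound, we may assume $\sigma\ge c$ on a fixed neighborhood $\mathcal N$ of these points. Outside $\mathcal N$, the same lemma gives $\mathbb P(\sigma(\omega)\le x)\le Cx^k$. Lemma A.3(b) with $2p>k$, followed by Markov's inequality, gives
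$$\int\|Q_L\mathbf U-\mathbf U\|_{\rm F}^2\le C\int\min\{1,(L\sigma)^{-2p}\}\le CL^{-k}.\tag{C.1}$$

If $r\ge q+\lfloor n/2\rfloor$, then $k>n$. Take an $x$-net of the complement of $\mathcal N$ with at most $Cx^{-n}$ points. If $\sigma\le x$ somewhere in that complement, then $\sigma\le Cx$ at a net point. This has probability at most $Cx^{k-n}$. We may therefore assume $\sigma\ge c$ everywhere, and Lemma A.3(c) improves (C.1) to $Ce^{-cL}$.

**Subspace error.** Each entry of $\widehat{\mathbf S}(\nu)$ is a quadratic form in a Gaussian vector whose covariance has norm at most $C\bar\lambda$. The matrix of the form has squared Frobenius norm and spectral norm at most $CM^n/T$. The bias is at most $CM^{n-1}/T$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the deviation by
$$C\{\sqrt{M^nx/T}+M^nx/T\}$$
with probability at least $1-4e^{-x}$. Take $x=C\log d$ and a union bound. We may then assume that every entry of $\widehat{\mathbf S}-\mathbf S$ is at most $\rho$ in modulus on $\Gamma_L$.

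Fix $\nu$. Let $\mathbf F$ be the maximizer in Step 1, let $\mathbf E=\mathbf F-\mathbf\Pi$, and let $I$ be the row support of $\mathbf\Pi$. As in Vu et al. (2013), optimality and (A.1) give
$$\tfrac\delta2\|\mathbf E\|_{\rm F}^2\le\rho(\|\mathbf E\|_{1,1}+\|\mathbf\Pi\|_{1,1}-\|\mathbf F\|_{1,1})\le2\rho\|\mathbf E_{I\times I}\|_{1,1}\le2\rho s\|\mathbf E\|_{\rm F}.$$
Since $\widehat{\mathbf\Pi}$ is a nearest rank-$q$ projector to $\mathbf F$, we get $\|\widehat{\mathbf\Pi}-\mathbf\Pi\|_{\rm F}\le8s\rho/\delta\le C\varepsilon$.

**Filter error.** Condition on the data and put $\xi_\nu=\|(\widehat{\mathbf\Pi}-\mathbf\Pi)(\nu)\mathbf\Phi(\nu)\|_{\rm F}$. Both projected anchors have rank $q$ on the grid almost surely. Applying (A.1) to the matrices in (A.2) gives
$$\|\widehat{\mathbf U}(\nu)-\mathbf U(\nu)\|_{\rm F}\le C\min\{1,\xi_\nu/\sigma(\nu)\}.$$

The variable $\xi_\nu$ is the norm of a centered Gaussian vector, with $\mathbb E\xi_\nu^2\le C\varepsilon^2$. It exceeds $x=C\varepsilon\sqrt{\log(1/\varepsilon)}$ with probability at most $\varepsilon^2$. For $\nu\notin\mathcal N$, the bound $\mathbb P(\sigma\le y)\le Cy^2$ gives
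$$\mathbb E\min\{1,x^2/\sigma^2\}\le C\varepsilon^2\log^2(1/\varepsilon).$$
On $\mathcal N$ we use $\sigma\ge c$. Markov's inequality and Lemma A.3(a) now give
$$\int\|Q_L(\widehat{\mathbf U}-\mathbf U)\|_{\rm F}^2\le C\varepsilon^2\log^2(1/\varepsilon).$$
When $\sigma\ge c$ everywhere, the bound is $C\varepsilon^2$.

In the real case, taking real parts of the coefficients cannot increase the $L^2$ distance to the admissible function $\mathbf U$. Finally, $\mathbf C$ is uniformly bounded and $\mathbf U\mathbf U^\dagger=\mathbf\Pi$ almost everywhere. Hence
$$\int\|\mathbf C\mathbf C^\dagger-\mathbf\Pi\|_{\rm F}^2\le C\int\|\mathbf C-\mathbf U\|_{\rm F}^2 .$$
This proves the bounds on $\mathcal D$, and Lemma A.1 gives those on $\mathcal E$. ∎

## References

Auckly, D. and Kuchment, P. (2018). On Parseval frames of exponentially decaying composite Wannier functions. *Contemporary Mathematics* **717**.

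Barigozzi, M., La Vecchia, D. and Liu, H. (2025). General spatio-temporal factor models for high-dimensional random fields on a lattice. *The Annals of Statistics* **53**.

Brillinger, D. (1969). The canonical analysis of stationary time series. In *Multivariate Analysis II*. Academic Press.

De Nittis, G. and Gomi, K. (2014). Classification of "Real" Bloch-bundles: topological quantum systems of type AI. *Journal of Geometry and Physics* **86**.

Elliott, G. A. (1984). On the K-theory of the C\*-algebra generated by a projective representation of a torsion-free discrete abelian group. In *Operator Algebras and Group Representations I*. Pitman.

Forni, M., Hallin, M., Lippi, M. and Reichlin, L. (2000). The generalized dynamic-factor model: identification and estimation. *Review of Economics and Statistics* **82**.

Hang, F. and Lin, F. (2003). Topology of Sobolev mappings, II. *Acta Mathematica* **191**.

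Hörmann, S., Kidziński, Ł. and Hallin, M. (2015). Dynamic functional principal components. *Journal of the Royal Statistical Society, Series B* **77**.

Kuenzer, T., Hörmann, S. and Kokoszka, P. (2021). Principal component analysis of spatially indexed functions. *Journal of the American Statistical Association* **116**.

Lu, J., Chen, Y., Zhu, X., Han, F. and Liu, H. (n.d.). Sparse principal component analysis in frequency domain for time series. Manuscript.

Marcelli, G., Moscolari, M. and Panati, G. (2023). Localization of generalized Wannier bases implies Chern triviality in non-periodic insulators. *Annales Henri Poincaré* **24**.

Marzari, N. and Vanderbilt, D. (1997). Maximally localized generalized Wannier functions for composite energy bands. *Physical Review B* **56**.

Monaco, D., Panati, G., Pisante, A. and Teufel, S. (2018). Optimal decay of Wannier functions in Chern and quantum Hall insulators. *Communications in Mathematical Physics* **359**.

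Panati, G. (2007). Triviality of Bloch and Bloch–Dirac bundles. *Annales Henri Poincaré* **8**.

Prodan, E. and Schulz-Baldes, H. (2016). *Bulk and Boundary Invariants for Complex Topological Insulators*. Springer.

Read, N. (2017). Compactly supported Wannier functions and algebraic K-theory. *Physical Review B* **95**.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* **18**.

Simon, B. (1983). Holonomy, the quantum adiabatic theorem, and Berry's phase. *Physical Review Letters* **51**.

Thouless, D. J. (1984). Wannier functions for magnetic sub-bands. *Journal of Physics C* **17**.

von Neumann, J. and Wigner, E. (1929). Über das Verhalten von Eigenwerten bei adiabatischen Prozessen. *Physikalische Zeitschrift* **30**.

Vu, V. Q., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. In *Advances in Neural Information Processing Systems*.

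Yu, X.-H. and Gao, X. (2026). Optimal local preparation of two-dimensional topological states across the tenfold way. arXiv:2611.38459.
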